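# Offline Nash Learning from Corrupted Preferences Has a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline multi-agent reinforcement learning from human feedback (MARLHF) in general-sum linear Markov games under unilateral coverage. We determine the minimax equilibrium gap as a function of the sample size $m$, the corruption level $\epsilon$ and the number of states $|S|$. Nika et al. (2026) state a bound of order $\sqrt\epsilon+m^{-1/2}$ for Markov policies, independent of $|S|$. First, we show that no algorithm achieves it. Markov policies incur a gap of order $\min\{1,\sqrt{|S|/m}\}$ even with two agents, two steps, constant dimension and clean data. Next, we show that remembering one state–action pair removes the dependence on $|S|$ but does not restore the parametric rate: over arbitrarily large state spaces, the minimax Nash gap is $\widetilde\Theta(\sqrt\epsilon+m^{-1/3})$. Finally, with both memory and correlation, the minimax gap for coarse correlated equilibria is $\widetilde\Theta(\sqrt\epsilon+m^{-1/2})$.

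## 1 INTRODUCTION

Linear function approximation is meant to make sample complexity independent of the number of states. In offline learning it does so for two-player zero-sum Markov games under *unilateral coverage*, which asks the data to cover one equilibrium and every single-agent deviation from it (Zhong et al., 2022).

Nika et al. (2026) consider general-sum games in which the learner sees $m$ trajectory comparisons, an $\epsilon$-fraction of them corrupted. Under unilateral coverage they state gaps of order $\sqrt\epsilon+m^{-1/2}$ for both Nash equilibria (NE) and coarse correlated equilibria (CCE). We ask what the best possible rates are in their model. The corruption term turns out to be optimal, while the sampling term is unattainable for NE.

**Challenges.** In a general-sum game, the covered equilibrium may sustain its incentives by selecting different continuation equilibria at states with identical features. The learner cannot switch to an arbitrary other equilibrium, since that one may be uncovered. It must reproduce the incentives without knowing the original selection.

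Suppose about $K$ next states are possible and nearly equally likely. Assigning one continuation equilibrium to each state sets the expected continuation value in steps of about $1/K$. Finer adjustments must exploit small differences between the transition probabilities, which the data resolve only to total accuracy $\sqrt{K/m}$. The two scales meet at $K=m^{1/3}$.

**Our approach.** We turn this tension into a lower bound and then show that it is the worst case. After each state–action pair, we replace the unknown equilibrium selection by one assembled from $O(K)$ simple pieces. The Shapley–Folkman lemma limits the damage to incentives to $O(1/K)$. The resulting value functions can be estimated to accuracy $\widetilde O(\sqrt{\epsilon+K/m})$ on any state space. Table 1 summarizes our contributions.

- **Nash equilibria.** Our main result is a lower bound of order $m^{-1/3}$ for all history-dependent product policies, together with a matching corruption-robust upper bound that uses one step of memory.
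- **Markov policies.** We prove a tight $\sqrt{|S|/m}$ rate for both NE and CCE. Consequently, Theorems 4.1 and 5.1 of Nika et al. (2026) do not hold as stated.
- **Coarse correlated equilibria.** Memory and correlation together give the rate $\sqrt\epsilon+m^{-1/2}$. Relaxing NE to CCE, usually done for computational reasons, therefore changes the statistical exponent.

| Output policy | Minimax gap | Samples for gap $O(\sqrt\epsilon)$ |
|---|---|---|
| Markov (NE or CCE) | $\sqrt\epsilon+\min\{1,\sqrt{\lvert S\rvert/m}\}$ | $\lvert S\rvert/\epsilon$ |
| History-dependent product (NE) | $\sqrt\epsilon+\min\{m^{-1/3},\sqrt{\lvert S\rvert/m}\}$ | $\min\{\epsilon^{-3/2},\lvert S\rvert/\epsilon\}$ |
| History-dependent correlated (CCE) | $\sqrt\epsilon+m^{-1/2}$ | $1/\epsilon$ |

*Table 1: Minimax expected gaps, tight up to logarithmic factors. The number of agents $n\ge2$, horizon $H\ge2$, dimension $d\ge19$ and coverage coefficients $C_R,C_P\le1/45$ are held fixed, and $|S|\ge4$.*

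## 2 PRELIMINARIES

Throughout, $c$ denotes an absolute constant whose value may change between occurrences.

### 2.1 Markov Games

There are $n$ agents with finite action sets $A_i$, a finite state space $S$, an initial state $s_0$, and steps $h=0,\dots,H-1$. Write $A=\prod_iA_i$, $Z=S\times A$ and $z_h=(s_h,\mathbf a_h)$.

**Linear Markov games.** A known map $\phi:Z\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$. Transitions and mean rewards are
$$P_h(s'\mid z)=\langle\phi(z),\xi_h(s')\rangle,\qquad R_{i,h}(z)=\langle\phi(z),\theta_{i,h}\rangle,$$
where the unknown vectors $\xi_h(s')$ and $\theta_{i,h}$ have norm at most $\sqrt d$. Let $\Theta$ be the set of admissible $\theta_i=(\theta_{i,h})_h$. Returns are bounded in absolute value by $B=H\sqrt d$.

Let $\mathcal L$ be the space of linear functions of $\phi$. For every $V:S\to\mathbb R$, the function $P_hV(z)=\sum_sP_h(s\mid z)V(s)$ belongs to $\mathcal L$.

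**Policies.** Under a *product policy*, agents randomize independently given the history $(z_0,\dots,z_{h-1},s_h)$. Under a *correlated policy*, the joint action is a function of the history and a shared random seed. A policy is:

- *Markov* if it draws $\mathbf a_h$ afresh from a distribution determined by $(h,s_h)$;
- *one-step* if that distribution is determined by $(h,z_{h-1},s_h)$;
- *action-blind* if $\mathbf a_h$ is a function of the seed and $s_0,\dots,s_h$.

All Markov policies and their mixtures are action-blind.

**Equilibria.** Let $V_i^\pi$ be agent $i$'s expected return from $s_0$. Let $V_i^{\dagger,\pi_{-i}}$ be its best return over history-dependent deviations that do not see the seed. Define
$$\mathrm{Gap}(\pi)=\sum_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big),\qquad \mathrm{Gap}^+(\pi)=\sum_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big)_+ .$$
For product policies both equal the Nash gap. For correlated policies they are two versions of the CCE gap. We prove lower bounds on the smaller one and upper bounds on the larger one.

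### 2.2 Preference Data

Stack the features of a trajectory as $\Phi(\tau)=(\phi(z_h))_h\in\mathbb R^{Hd}$. The clean data are $m$ i.i.d. triples $(\tau,\tau',o)$. The two trajectories are drawn independently from behavior policies $\mu$ and $\mu_{\rm ref}$. The labels $o\in\{\pm1\}^n$ follow the Bradley–Terry model
$$\mathbb P(o_i=1\mid\tau,\tau')=\sigma\big(\langle\theta_i,\Phi(\tau)-\Phi(\tau')\rangle\big),\qquad\sigma(t)=1/(1+e^{-t}).$$
Our upper bounds use only these marginals. In our lower bounds the labels are conditionally independent.

### 2.3 Corruption Model

After seeing the clean data, an attacker replaces at most $\epsilon m$ samples by arbitrary elements of $Z^H\times Z^H\times\{\pm1\}^n$. The learner receives the resulting dataset $D$ and knows $\epsilon\in[0,1/2)$.

### 2.4 Data Coverage

Let $\Sigma_\pi(h)=\mathbb E_\pi[\phi(z_h)\phi(z_h)^\top]$. Let $\Sigma^-_{\pi,\pi'}$ be the second-moment matrix of $\Phi(\tau)-\Phi(\tau')$ for independent $\tau\sim\pi$ and $\tau'\sim\pi'$.

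**Assumption 1 (Unilateral coverage).** There are a Markov NE $\pi^*$ and constants $C_R,C_P\in(0,1]$ such that
$$\Sigma^-_{\mu,\mu_{\rm ref}}\succeq C_R\,\Sigma^-_{\pi,\mu_{\rm ref}},\qquad\Sigma_\mu(h)\succeq C_P\,\Sigma_\pi(h)$$
for all $h$ and all $\pi\in\Pi^{\rm dev}:=\{(\pi_i,\pi^*_{-i}):i\in[n],\ \pi_i\text{ Markov}\}$.

**Remark 1.** Nika et al. (2026, Assumption 2) impose the first inequality for every pair of behavior policies. Our hard instances have $\mu=\mu_{\rm ref}$, so they also meet that requirement.

## 3 LOWER BOUNDS UNDER UNILATERAL COVERAGE

### 3.1 Construction

Two agents have actions $\{0,+1,-1\}$, and any further agents have one action and zero reward. The states are the root $s_0$, *leaves* $1,\dots,K$ with $K$ even, and a state $\bot$ with zero reward. Any further states are unreachable copies of $\bot$. Every state other than $s_0$ leads to $\bot$.

The features are standard basis vectors of $\mathbb R^{19}$, padded with zeros if $d>19$:
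$$\phi(s_0,\mathbf a)=e_{({\rm root},\mathbf a)},\qquad\phi(s,\mathbf a)=e_{({\rm leaf},\mathbf a)}\ \text{ at every leaf }s,\qquad\phi(\bot,\mathbf a)=e_\bot .$$

The hidden parameters are a sign $\omega$ and a vector $x\in\{\pm1\}^K$ with $x_{2k}=-x_{2k-1}$. For a known $\zeta\in(0,1/2]$, playing $(0,0)$ at the root leads to leaf $s$ with probability
$$\nu_x(s)=(1+\zeta x_s)/K .$$

The behavior policy $\mu=\mu_{\rm ref}$ is uniform over the five joint actions with $a_1a_2=0$ at the root, and uniform over $A$ elsewhere. The covered equilibrium $\pi^*$ plays $(0,0)$ at the root and at leaves with $x_s=1$. It plays $(1,1)$ at the other leaves.

**Game 1 (deterrence).** Every root action other than $(0,0)$ leads to a uniformly random leaf. The rewards are
$$R_i(s_0,\mathbf a)=\tfrac\zeta2\big(|a_i|+\omega a_i|a_{-i}|\big),\qquad R_i(s,\mathbf a)=\mathbf 1\{a_{-i}=0\}\ \text{ at leaves}.$$
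Each agent is tempted to deviate at the root. A Markov policy can deter this only by rewarding the leaves that deviation makes less likely.

**Game 2 (division).** Every root action $\mathbf a\ne(0,0)$ pays $R_i=\omega a_i|a_{-i}|$ and leads to $\bot$. The action $(0,0)$ pays $R_i=-t_i$, with entry fees $t_1=(1+\zeta)/2$ and $t_2=(1-\zeta)/2$. At the leaves,
$$R_1(s,\mathbf a)=\mathbf 1\{a_1=a_2=0\},\qquad R_2(s,\mathbf a)=\mathbf 1\{a_1a_2\ne0\}.$$
Both agents recover their fees only if the leaves are divided between them in probability proportions exactly $t_1:t_2$.

In both games the data carry no information on $\omega$. This keeps the learner from moving to an equilibrium with $a_1a_2\neq0$ at the root.

### 3.2 Theoretical guarantees

Proofs are in Appendix A.

**Theorem 1.** *Let $n\ge2$, $H\ge2$, $d\ge19$, $|S|\ge4$, $m\ge1$ and $\epsilon\in[0,1/2)$. For every possibly randomized learner, each of the following holds on some instance satisfying Assumption 1 with $C_R=C_P=1/45$.*

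*(a) If its output $\widehat\pi$ is always action-blind, then, without any corruption,*
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\tfrac1{18}\min\{1,\sqrt{|S|/m}\}.$$

*(b) If its output is always a product policy, with arbitrary memory, then, without any corruption,*
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\tfrac1{180}\min\{m^{-1/3},\sqrt{|S|/m}\}.$$

*(c) With no restriction on its output, some attacker forces $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\frac18(\sqrt\epsilon+m^{-1/2})$.*

Part (c) is a routine two-point argument, included to make Table 1 tight.

**Remark 2.** The algorithms in Theorems 4.1 and 5.1 of Nika et al. (2026) output Markov policies. Take $\epsilon=0$ and $|S|=m$. The gap in Game 1 is at most $3$, so part (a) gives a gap of at least $1/36$ with probability at least $1/108$. Their stated bounds can be made to tend to zero on these instances. Their Lemma B.2 applies a regression guarantee for one fixed target to the value functions of all policies at once, and Game 1 shows that this uniformity has a cost.

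**Remark 3.** The behavior policy can be made a product policy. Prepend a reward-free step, with one new feature, that leads to one of five copies of the root uniformly at random. Let $\mu$ play a different covered joint action at each copy. The pointwise gap inequalities of Appendix A then hold conditionally on each history reaching a copy. They can be averaged over these histories before applying Lemma A.2.

## 4 ROBUST NE LEARNING WITH ONE STEP OF MEMORY

### 4.1 Algorithm

The learner keeps all games that fit the labels and predict a class of *test functions* of the next state. It returns the policy with the smallest worst-case gap over those games. The main task is to find a small test class that suffices to certify some policy.

**Stage payoffs.** A *rule* is a map $p:S\to\prod_i\Delta(A_i)$. Let $J=[n]\times\{+,-\}$. For $g:Z\to\mathbb R$, define
$$(\mathsf M^p_{(i,+)}g)(s)=\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim p(s)}\,g(s,a_i,\mathbf a_{-i}),\qquad(\mathsf M^p_{(i,-)}g)(s)=\mathbb E_{\mathbf a\sim p(s)}\,g(s,\mathbf a).$$
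These operators are monotone and $1$-Lipschitz in the sup norm. They commute with adding a function of $s$ alone.

Let $\mathcal G$ consist of all functions $g:Z\to[-7B,7B]$ of the form
$$g=\min\Big\{3B,\ f+\sum_{k=1}^d|u_k|\Big\}+\min\Big\{4B,\ \sum_{k=1}^d|u'_k|\Big\}.\tag{1}$$
Here $f$ is a polynomial of degree at most two in $\phi$, the functions $u_k,u_k'$ are affine in $\phi$, and each has sup norm at most $60ndB$.

**Test functions.** Fix a sup-norm $(B/m)$-net $\mathcal G_0\subseteq\mathcal G$ and an $\ell_1$ $(1/m)$-net $\Lambda\subseteq\Delta(J)$, both of minimum size. For $g\in\mathcal G_0^J$ and $\lambda\in\Lambda$, fix a rule $p_{g,\lambda}$ that minimizes $\sum_j\lambda_j(\mathsf M_j^pg_j)(s)$ at every $s$.

Let $\mathcal W$ consist of the functions $\mathsf M_j^{p_{g,\lambda}}g_j$ and the constants in $(B/m)\mathbb Z\cap[-7B,7B]$. Order $S$ arbitrarily. A function belongs to $\mathcal W_K$ if $S$ can be split into at most $K$ intervals, on each of which it agrees with a member of $\mathcal W$. Let $\mathcal V_K$ consist of all $V:S\to[-7B,7B]$ within $B/m$ of $\mathcal W_K$ in sup norm.

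A test class has *complexity* $\kappa$ if it lies within sup-distance $B/m$ of a class of $[-7B,7B]$-valued functions that has at most $e^\kappa$ restrictions to any $2m$ states. With $L=\log(nHdm/\delta)$, Lemma B.1 shows that $\mathcal V_K$ has complexity $cKnd^2L$.

**Losses.** Writing $\mathbb E_D$ for the average over $D$, define
$$\ell^R_i(\theta)=\mathbb E_D\big(\sigma(\langle\theta,\Phi(\tau)-\Phi(\tau')\rangle)-\mathbf 1\{o_i=1\}\big)^2,\qquad\ell^P_h(f,V)=\mathbb E_D\big(f(z_h)-V(s_{h+1})\big)^2.$$
The second loss uses only the trajectory $\tau$.

> **Algorithm 1: Minimax gap over a confidence set**
>
> **Input:** $D,\epsilon,\delta$, a policy class $\Pi$, and a test class $\mathcal V$ of complexity $\kappa$.
>
> 1. Set $\beta_R=c_0(\epsilon+HdL/m)$ and $\beta_P=c_0(\epsilon+(\kappa+dL)/m)$, for a large absolute constant $c_0$.
> 2. Let $\mathcal M$ be the set of linear Markov games $(P',\theta')$ with features $\phi$ such that, for all $i$, all $h\le H-2$ and all $V\in\mathcal V$,
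> $$\ell_i^R(\theta_i')\le\min_{\theta\in\Theta}\ell_i^R(\theta)+\beta_R,\qquad\ell_h^P(P_h'V,V)\le\min_{f\in\mathcal L,\ \|f\|_\infty\le7B}\ell_h^P(f,V)+49B^2\beta_P.$$
> 3. Return $\widehat\pi\in\arg\min_{\pi\in\Pi}\sup_{G'\in\mathcal M}\mathrm{Gap}^+_{G'}(\pi)$, or any policy in $\Pi$ if $\mathcal M$ is empty.

Our policy classes are compact and the objective is lower semicontinuous, so the minimum exists.

### 4.2 Theoretical guarantees

Let $\iota=1/\sigma'(2B)$ and
$$\mathrm{Err}(\rho)=c\,nHd\left(\frac{\iota}{\sqrt{C_R}}\Big(\sqrt\epsilon+\sqrt{\frac{HdL}{m}}\Big)+\frac{B}{\sqrt{C_P}}\big(\sqrt\epsilon+\rho\big)\right).$$

**Theorem 2.** *Let Assumption 1 hold, $m\ge2$ and $\delta\in(0,1/2]$. Run Algorithm 1 over one-step product policies with $\mathcal V=\mathcal V_{2K}$ and $K=\lceil m^{1/3}\rceil$. With probability at least $1-\delta$,*
$$\mathrm{Gap}(\widehat\pi)\le\mathrm{Err}\big((n+d\sqrt{nL})\,m^{-1/3}\big).$$

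**Remark 4.** The bound does not depend on the numbers of states or actions, even logarithmically. The link constant $\iota$ is exponential in $B$. It also enters the analysis of Nika et al. (2026), through their Lemma D.3.

## 5 ROBUST CCE AND MARKOV NE LEARNING

### 5.1 Algorithm

The remaining rows of Table 1 need only different inputs to Algorithm 1. With correlation, a shared coin can select among the rules $p_{g,\lambda}$, so a single interval suffices. For Markov policies we test all bounded functions of the state.

### 5.2 Theoretical guarantees

**Theorem 3.** *Let Assumption 1 hold, $m\ge2$ and $\delta\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$.*

*(a) Over one-step correlated policies, with $\mathcal V=\mathcal V_1$, Algorithm 1 gives $\mathrm{Gap}^+(\widehat\pi)\le\mathrm{Err}(d\sqrt{nL/m})$.*

*(b) Over Markov product policies, with $\mathcal V=[-7B,7B]^S$, it gives $\mathrm{Gap}(\widehat\pi)\le\mathrm{Err}(\sqrt{(|S|+d)L/m})$.*

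**Remark 5.** Gaps never exceed $2nB$. Taking $\delta=1/m$ therefore turns Theorems 2 and 3 into bounds in expectation. For the second row of Table 1, use the better of Theorems 2 and 3(b). Together with Theorem 1, this proves the table.

## 6 RELATED WORK

**Offline Markov games.** Cui and Du (2022a) and Zhong et al. (2022) identified the role of unilateral coverage. Hiding payoffs at uncovered joint actions, as we do with $\omega$, comes from their impossibility results. For general-sum games, Cui and Du (2022b) minimize a surrogate gap and obtain bounds polynomial in $|S|$. Zhang, Bai and Jiang (2023) allow function approximation, at a cost logarithmic in the size of a given policy class. Our upper bounds for one-step policies have neither cost. Theorem 1(b) shows that removing both changes the Nash exponent. Chen and Zhang (2026) obtain faster rates for KL-regularized equilibria of contextual games, under coverage anchored at a known reference policy.

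**Preferences and corruption.** Zhang et al. (2024) introduced offline equilibrium learning from preferences. The corruption model was studied for linear MDPs by Zhang et al. (2022), for zero-sum games by Nika et al. (2024), and for single-agent RLHF by Mandal et al. (2025). Nika et al. (2026) is the closest work and supplies our model. Algorithm 1 follows the model-based pessimism template of Uehara and Sun (2022) and Zhan et al. (2023). Its new ingredients are the test class and the policy that this class certifies.

**Correlation and purification.** Nowak and Raghavan (1992) use public signals to convexify continuation payoffs. Barelli and Duggan (2014) show that, with atomless transitions, conditioning on the previous state and action can replace those signals. Our use of memory follows their idea. Rashid (1983) applies the Shapley–Folkman lemma to approximate purification. These are existence results for known games. In our setting the kernel is unknown and may have atoms of any size, which is what produces the cube root.

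## 7 DISCUSSION

Under unilateral coverage, linear structure gives rates independent of the state space only if agents can react to past actions. One step of memory is enough, and the optimal exponent is then $1/3$ without correlation and $1/2$ with it.

Our bounds are tight in $(m,\epsilon,|S|)$ up to logarithms. We have not matched the dependence on $n$, $H$, $d$ or the coverage coefficients. Algorithm 1 is a statistical procedure, and we make no claim of computational efficiency.

# Appendix

## A Proof of Theorem 1

**Lemma A.1.** *Games 1 and 2 are linear Markov games satisfying Assumption 1 with $C_R=C_P=1/45$.*

*Proof.* Rewards and transition probabilities lie in $[-1,1]$ and depend on $z$ only through the basis vector $\phi(z)$. They are therefore linear, with parameters of norm at most $\sqrt{19}$.

In neither game can an agent gain by deviating from $\pi^*$ at a leaf. At the root of Game 1, following $\pi^*$ yields $(1+\zeta)/2$ and deviating yields $\zeta/2+1/2$. At the root of Game 2, both yield $0$. Hence $\pi^*$ is an NE.

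Every $\pi\in\Pi^{\rm dev}$ has $a_1a_2=0$ at the root. Each value of $\Phi(\tau)$ that it can produce thus has probability at least $1/45$ under $\mu$. So $\mathbb E_\pi F\le45\,\mathbb E_\mu F$ for every nonnegative function $F$ of $\Phi(\tau)$, which gives both coverage inequalities. ∎

Draw $x$ and $\omega$ independently and uniformly from their allowed values. It suffices to bound the gap on average over this draw. The next lemma is an instance of Assouad's method (Tsybakov, 2009).

**Lemma A.2.** *In both games, $\omega$ is independent of $(x,D)$. If $\zeta\le\sqrt{K/(32m)}$, every randomized function $\widehat x\in[0,1]^K$ of $D$ satisfies $\mathbb E\langle x,\widehat x\rangle/K\le1/4$.*

*Proof.* The sign $\omega$ affects only the rewards of root actions that $\mu$ never plays. This gives the first claim.

The vector $x$ affects the data only through at most $2m$ draws from $\nu_x$. If $x'$ is $x$ with one pair flipped, then
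$$\mathrm{KL}(\nu_x\|\nu_{x'})=\frac{2\zeta}K\log\frac{1+\zeta}{1-\zeta}\le\frac{8\zeta^2}K.$$
By the chain rule and Pinsker's inequality, the two data laws are within total variation $\sqrt{8m\zeta^2/K}\le1/2$. Since $\widehat x_{2k}-\widehat x_{2k-1}\in[-1,1]$, we get $\mathbb E[x_{2k}(\widehat x_{2k}-\widehat x_{2k-1})]\le1/2$. Sum over the $K/2$ pairs. ∎

**Proof of part (a).** Use Game 1 and fix an action-blind policy $\pi$. Its seed $w$ determines the root action $(a_1,a_2)$. It also determines agent $i$'s reward $u_i(w,s)\in\{0,1\}$ at each leaf, whatever agent $i$ does. Put
$$\bar u_i=\frac1K\sum_s\mathbb E_wu_i(w,s),\qquad\widehat x^{\,i}_s=\mathbb E_w\big[\mathbf 1\{a_1=a_2=0\}\,u_i(w,s)\big].$$
Then
$$V_i^\pi=\tfrac\zeta2\,\mathbb E_w\big(|a_i|+\omega a_i|a_{-i}|\big)+\bar u_i+\tfrac\zeta K\langle x,\widehat x^{\,i}\rangle .$$
Deviating to $\omega$ at the root yields $\frac\zeta2(1+\mathbb E_w|a_{-i}|)+\bar u_i$. Summing the two agents' gains gives
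$$\mathrm{Gap}(\pi)\ge\zeta-\tfrac{\zeta\omega}2\,\mathbb E_w\big(a_1|a_2|+a_2|a_1|\big)-\tfrac\zeta K\langle x,\widehat x^{\,1}+\widehat x^{\,2}\rangle .$$

Take $\zeta=\min\{1/2,\sqrt{K/(32m)}\}$ and $\pi=\widehat\pi$. By Lemma A.2 the middle term has mean zero, and the expected gap is at least $\zeta/2$. Let $K$ be the largest even integer at most $|S|-2$. Then $K\ge2|S|/5$, so $\zeta\ge\frac19\min\{1,\sqrt{|S|/m}\}$. ∎

**Proof of part (b).** Use Game 2. Let $K$ be the largest even integer at most $\min\{|S|-2,\,2m^{1/3}\}$, and let $\zeta=\sqrt{K/(32m)}$. Since $K^3\le8m$ and $K\ge\min\{2|S|/5,m^{1/3}\}$,
$$\tfrac19\min\{m^{-1/3},\sqrt{|S|/m}\}\le\zeta\le\tfrac1{2K}.\tag{2}$$
Fix $x$ and a product policy. Let $\bar g$ be the policy's gap averaged over $\omega$.

*Step 1: the policy nearly divides the leaves.* Only one history reaches leaf $s$. Let $p_s$ and $q_s$ be the probabilities that agents 1 and 2 play $0$ there. Their expected rewards at $s$ are $u_s=p_sq_s$ and $u_s'=(1-p_s)(1-q_s)$. The lost reward is
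$$l_s=1-u_s-u_s'=p_s(1-q_s)+q_s(1-p_s)\ge2\sqrt{u_su_s'}\ge2\min\{u_s,u_s'\}.$$
Let $T=\{s:u_s\ge u_s'\}$, which depends only on the policy. For $s\notin T$ we have $u_s\le l_s/2$. For $s\in T$ we have $1-u_s=u_s'+l_s\le3l_s/2$.

The agents' net values of entering are $W_1=\mathbb E_{\nu_x}u_s-t_1$ and $W_2=\mathbb E_{\nu_x}u'_s-t_2$. They satisfy $W_1+W_2=-\mathbb E_{\nu_x}l_s\le0$. The total shortfall $N=(-W_1)_++(-W_2)_+$ therefore obeys
$$\max\{|W_1|,\ \mathbb E_{\nu_x}l_s\}\le N\le t_1+t_2=1.$$
It follows that
$$|\nu_x(T)-t_1|\le|W_1|+\tfrac32\mathbb E_{\nu_x}l_s\le\tfrac52N.\tag{3}$$

*Step 2: a shortfall creates a gap.* Let $\rho_i$ be the probability that agent $i$ plays $0$ at the root, and let $\rho=\rho_1\rho_2$. Agent $i$'s value is $\rho W_i+\omega(1-\rho_{-i})\mathbb Ea_i$. Deviating to $\omega$ yields $1-\rho_{-i}$.

Each agent's term in the Nash gap is nonnegative, so convexity of $(\cdot)_+$ gives
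$$\bar g\ge\sum_{i=1}^2(1-\rho_{-i}-\rho W_i)_+ .$$
The right side is at least $\rho N$. Because $W_1+W_2\le0$, it is also at least $2-\rho_1-\rho_2\ge1-\rho$. Hence $2\bar g\ge\rho N+1-\rho\ge N$. With (3), this gives $\bar g\ge|\nu_x(T)-t_1|/5$.

*Step 3: an accurate division reveals $x$.* Let $\chi=\frac12-\frac1K\langle x,\mathbf 1_T\rangle\in[0,1]$. Then
$$\nu_x(T)-t_1=\Big(\frac{|T|}K-\frac12\Big)-\zeta\chi .$$
If $|T|=K/2$, this has absolute value $\zeta\chi$. Otherwise, by (2), its absolute value is at least $1/K-\zeta\ge\zeta\ge\zeta\chi$. In both cases $\bar g\ge\zeta\chi/5$.

Now apply this to $\widehat\pi$. By Lemma A.2, $\omega$ is independent of $(x,\widehat\pi)$ and $\mathbb E\chi\ge1/4$. The expected gap is thus at least $\zeta/20$, and (2) completes the proof. ∎

**Proof of part (c).** Let $p=\max\{\epsilon,1/m\}/8$. Regardless of actions, the root leads to state $1$ with probability $p$ and to state $2$ otherwise. Both lead to the absorbing state $\bot$. Set
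$$\phi(s_0,\mathbf a)=e_1,\quad\phi(1,\mathbf a)=\frac{e_2+a_1e_3}{\sqrt2},\quad\phi(2,\mathbf a)=\frac{e_2+\sqrt p\,a_1e_3}{\sqrt2},\quad\phi(\bot,\mathbf a)=e_4 .$$
The kernel is linear, with $\xi(1)=pe_1$, $\xi(2)=(1-p)e_1$ and $\xi(\bot)=\sqrt2e_2+e_4$. Let $\theta_{1,h}=\sqrt2\,\omega e_3$ for a uniform sign $\omega$, and give all other agents zero reward. Under $\mu=\mu_{\rm ref}$, agent 1 plays a uniform sign in state $1$, and all other actions are $0$.

The only trajectory feature that varies is $\psi=\sqrt2\,\phi_3(z_1)$. Under $\mu$ it has mean $0$ and second moment $p$. Under any policy its second moment is at most $2p$. Assumption 1 therefore holds with $C_P=1/4$ and $C_R=2/3$. Moreover,
$$\mathrm{Gap}(\pi)=p+(1-p)\sqrt p-\omega\,\mathbb E_\pi\psi\ge0 .$$

Let $N$ count the samples that visit state $1$. Then $\mathbb EN\le\max\{\epsilon m,1\}/4$. Since $N$ is an integer, Markov's inequality gives $N\le\epsilon m$ with probability at least $3/4$. On this event, the attacker replaces these samples with fresh ones conditioned to avoid state $1$.

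Neither the probability of this event nor the law of $D$ given it depends on $\omega$. The expected gap is therefore at least
$$\tfrac34\big(p+(1-p)\sqrt p\big)\ge\tfrac34\sqrt p\ge\tfrac18(\sqrt\epsilon+m^{-1/2}).\qquad∎$$

## B Proof of Theorems 2 and 3

We construct a policy, depending on the true game $G$, whose gap is small in *every* game of $\mathcal M$. The learner does not need to know this policy. Its existence bounds the objective that Algorithm 1 minimizes.

### B.1 The confidence set

**Lemma B.1.** *The class $\mathcal V_K$ has complexity $cKnd^2L$. The class $[-7B,7B]^S$ has complexity $c|S|L$.*

*Proof.* The expression (1) is $1$-Lipschitz in each of its $2d+1$ ingredients. These range over sup-norm balls of radius $60ndB$ in spaces of total dimension at most $8d^2$. The volume bound for nets gives $\log|\mathcal G_0|\le cd^2L$ and $|\Lambda|\le(3m)^{2n}$. Hence $\log|\mathcal W|\le cnd^2L$.

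On $2m$ ordered states, a member of $\mathcal W_K$ is determined by $K-1$ cut positions and $K$ members of $\mathcal W$. There are thus at most $((2m+1)|\mathcal W|)^K$ restrictions. For the second claim, round all values to multiples of $B/m$. ∎

Set $\alpha_R=2\iota\sqrt{\beta_R/C_R}$ and $\alpha_P=14B\sqrt{\beta_P/C_P}$. Define the deterministic compact sets
$$\mathcal D=\{\Delta\in\mathbb R^{Hd}:\ \|\Delta_h\|_2\le2\sqrt d\text{ for all }h,\ \ \Delta^\top\Sigma^-_{\mu,\mu_{\rm ref}}\Delta\le C_R\alpha_R^2\},$$
$$\mathcal E_h=\{u\in\mathcal L:\ \|u\|_\infty\le14B,\ \ \mathbb E_\mu u(z_h)^2\le C_P\alpha_P^2\}.$$

**Lemma B.2.** *With probability at least $1-\delta$, we have $G\in\mathcal M$, and every $(P',\theta')\in\mathcal M$ satisfies*
$$\theta'_i-\theta_i\in\mathcal D,\qquad P'_hV-P_hV\in\mathcal E_h\qquad\text{for all }i,\ h\le H-2,\ V\in\mathcal V.$$

*Proof.* We apply Lemma C.1 to $n+H-1$ families, each with failure probability $\delta/(n+H)$.

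For agent $i$, let $f$ and $f^*$ be the preference probabilities under $\theta\in\Theta$ and $\theta_i$, and let $Y=\mathbf 1\{o_i=1\}$. A net of $\Theta$ gives $\log N\le cHdL$.

For step $h$, use the triples $(f(z_h),P_hV(z_h),V(s_{h+1}))/(7B)$, where $V\in\mathcal V$, $f\in\mathcal L$ and $\|f\|_\infty\le7B$. The first two entries lie in the sup-norm unit ball of $\mathcal L$, so $\log N\le\kappa+2d\log(3m)$.

For $c_0$ large enough, every excess loss $g$ then satisfies $\mathbb E_Dg\ge\frac12\mathbb Eg-\beta$, with $\beta=\beta_R$ or $\beta_P$ respectively. Since $\mathbb Eg\ge0$, the true game passes all tests. Any game that passes them has $\mathbb E_Dg\le\beta$, and hence $\mathbb Eg\le4\beta$.

Undoing the scaling gives the transition claim. The reward claim follows because $\sigma'\ge1/\iota$ on $[-2B,2B]$. ∎

We work on this event from now on.

### B.2 Replacing an arbitrary rule

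For $\nu\in\Delta(S)$, write $\nu V=\sum_s\nu(s)V(s)$.

**Lemma B.3.** *Let $g\in\mathcal G^J$, let $\nu\in\Delta(S)$, and let $p^*$ be any rule.*

*(a) There is a finitely supported random rule $p$ such that, for every $j$, we always have $\mathsf M_j^pg_j\in\mathcal V_1$, and*
$$\mathbb E_p\,\nu\mathsf M_j^pg_j\le\nu\mathsf M_j^{p^*}g_j+16B/m .$$

*(b) For every integer $1\le K\le m$, there is a deterministic rule $p$ such that, for every $j$, we have $\mathsf M_j^pg_j\in\mathcal V_{2K}$ and*
$$\nu\mathsf M_j^pg_j\le\nu\mathsf M_j^{p^*}g_j+44nB/K .$$

*Proof.* Round $g$ to $\tilde g\in\mathcal G_0^J$. This moves each $\mathsf M_j^pg_j$ by at most $B/m$, which the definition of $\mathcal V_K$ allows. It costs at most $2B/m$ in the inequalities.

For $I\subseteq S$ and $\lambda\in\Lambda$, define $x_I(\lambda)\in\mathbb R^J$ by
$$x_I(\lambda)_j=\sum_{s\in I}\nu(s)\big(\mathsf M_j^{p_{\tilde g,\lambda}}\tilde g_j-\mathsf M_j^{p^*}\tilde g_j\big)(s).$$
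We have $\|x_I(\lambda)\|_\infty\le14B\nu(I)$. The choice of $p_{\tilde g,\lambda}$ gives $\langle\lambda,x_I(\lambda)\rangle\le0$. So for every $\lambda'\in\Delta(J)$, its nearest net point $\lambda$ satisfies $\langle\lambda',x_I(\lambda)\rangle\le14B\nu(I)/m$. By the minimax theorem, there is a point
$$\bar x_I\in\operatorname{conv}\{x_I(\lambda):\lambda\in\Lambda\}\quad\text{with all coordinates at most }14B\nu(I)/m.\tag{4}$$
For (a), take $I=S$, draw $\lambda$ according to the weights of this convex combination, and use $p_{\tilde g,\lambda}$.

For (b), scan $S$ in order. If the first unassigned state has mass above $1/K$, make it a *heavy* singleton. Otherwise take the longest interval starting there with mass at most $1/K$, and call it *light*. Any two consecutive pieces have total mass above $1/K$, so there are fewer than $2K$ pieces.

On heavy singletons use $p^*$. This contributes no error, and the value at each such state is within $B/m$ of a constant in $\mathcal W$.

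Apply Lemma C.2 in $\mathbb R^{2n}$ to $\sum_{I\text{ light}}\bar x_I$. It rewrites this sum with one term per light interval, all but at most $2n$ of which have the form $x_I(\lambda_I)$. For each exceptional interval, choose $\lambda_I$ arbitrarily. Each such choice changes each coordinate by at most $14B\nu(I)\le14B/K$.

Use $p_{\tilde g,\lambda_I}$ on each light interval $I$. Then $\mathsf M_j^pg_j\in\mathcal V_{2K}$, and by (4) the total error is at most
$$2B/m+14B/m+28nB/K\le44nB/K.\qquad∎$$

### B.3 Bonuses

**Transitions.** Let $u_{h,1},\dots,u_{h,d}$ be a spanner of $\mathcal E_h$ (Lemma C.3), and put $\Gamma_h=\sum_k|u_{h,k}|$. Lemma B.2 and Assumption 1 give
$$|P'_hV-P_hV|\le\Gamma_h,\qquad\mathbb E_\pi\Gamma_h(z_h)\le d\alpha_P\tag{5}$$
for all games in $\mathcal M$, all $V\in\mathcal V$ and all $\pi\in\Pi^{\rm dev}$.

**Rewards.** Preferences control only the error of the whole return, up to a constant. We split this error into local terms by a shaping argument in the spirit of Ng et al. (1999).

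For $\Delta\in\mathcal D$, let $q_h^\Delta$ and $v_h^\Delta$ be the action-value and value functions of $\pi^*$, under the true kernel, for the rewards $\langle\phi,\Delta_h\rangle$. Both are bounded by $2B$, and $q_h^\Delta\in\mathcal L$. Define
$$e_0^\Delta=q_0^\Delta(z_0)-v_0^\Delta(s_0),\qquad e_h^\Delta=q_h^\Delta(z_h)-P_{h-1}v_h^\Delta(z_{h-1})\quad(h\ge1).$$
Since $q_h^\Delta=\langle\phi,\Delta_h\rangle+P_hv^\Delta_{h+1}$ and $v_H^\Delta=0$, telescoping gives
$$\sum_{t\ge0}e_t^\Delta=\langle\Delta,\Phi(\tau)\rangle-v_0^\Delta(s_0),\qquad\sum_{t>h}e_t^\Delta=\sum_{t>h}\langle\phi(z_t),\Delta_t\rangle-P_hv_{h+1}^\Delta(z_h).\tag{6}$$
These identities hold for every sequence $\tau$ starting at $s_0$, so they remain valid under any other kernel.

**Lemma B.4.** *For $\Delta\in\mathcal D$ and $\pi\in\Pi^{\rm dev}$,*
$$\mathbb E_\pi|q_h^\Delta(z_h)-v_h^\Delta(s_h)|\le2\alpha_R\quad(h\ge0),\qquad\mathbb E_\pi|v_h^\Delta(s_h)-P_{h-1}v_h^\Delta(z_{h-1})|\le2\alpha_R\quad(h\ge1).$$

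*Proof.* Let $X=\langle\Delta,\Phi(\tau)\rangle-\mathbb E_{\mu_{\rm ref}}\langle\Delta,\Phi\rangle$. Jensen's inequality and Assumption 1 give $\mathbb E_{\pi'}|X|\le\alpha_R$ for all $\pi'\in\Pi^{\rm dev}$.

Let $\pi^{(h)}\in\Pi^{\rm dev}$ follow $\pi$ through step $h$ and $\pi^*$ afterwards, with $\pi^{(-1)}=\pi^*$. Put $X_h=X-\sum_{t\ge h}\langle\phi(z_t),\Delta_t\rangle$. Then
$$\begin{aligned}X_h+q_h^\Delta(z_h)&=\mathbb E_{\pi^{(h)}}[X\mid z_0,\dots,z_h],\\X_h+v_h^\Delta(s_h)&=\mathbb E_{\pi^{(h-1)}}[X\mid z_0,\dots,z_{h-1},s_h],\\X_h+P_{h-1}v_h^\Delta(z_{h-1})&=\mathbb E_{\pi^{(h-1)}}[X\mid z_0,\dots,z_{h-1}].\end{aligned}$$
In each line, the conditioning variables have the same law as under $\pi$. Each left side therefore has $L^1(\pi)$ norm at most $\alpha_R$. Subtract consecutive lines. ∎

Let $q_{h,1},\dots,q_{h,d}$ be a spanner of $\{q_h^\Delta:\Delta\in\mathcal D\}$, and let $v_{h,k}(s)=\mathbb E_{\mathbf a\sim\pi_h^*(s)}q_{h,k}(s,\mathbf a)$. For a current pair $z=(s,\mathbf a)$ and a previous pair $y\in Z$, define
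$$\begin{aligned}\Psi_h(z)&=\sum_k|q_{h,k}(z)-v_{h,k}(s)|,\\b_h(y,z)&=\min\Big\{4B,\ \sum_k|q_{h,k}(z)-P_{h-1}v_{h,k}(y)|\Big\},\\\Upsilon_{h-1}(y)&=\sum_k\sum_{s',s''}P_{h-1}(s'\mid y)P_{h-1}(s''\mid y)\,|v_{h,k}(s')-v_{h,k}(s'')|.\end{aligned}$$
Both $\Psi_h$ and $\Upsilon_{h-1}$ lie in $[0,4dB]$. The function $\Upsilon_{h-1}$ is *quadratic in $\phi(y)$*, however complicated $\pi^*$ is. The spanner property gives, for all $\Delta\in\mathcal D$,
$$|e_0^\Delta|\le\Psi_0(z_0),\qquad|e_h^\Delta|\le b_h(z_{h-1},z_h).\tag{7}$$

Let $w_h(y,s)=\sum_k|v_{h,k}(s)-P_{h-1}v_{h,k}(y)|$. The triangle inequality and Jensen's inequality give
$$b_h(y,z)\le\Psi_h(z)+w_h(y,s),\qquad\tfrac12\Upsilon_{h-1}(y)\le\mathbb E_{s\sim P_{h-1}(\cdot\mid y)}w_h(y,s)\le\Upsilon_{h-1}(y).\tag{8}$$
By Lemma B.4, every $\pi\in\Pi^{\rm dev}$ then satisfies
$$\mathbb E_\pi\Psi_h(z_h)\le2d\alpha_R,\qquad\mathbb E_\pi\Upsilon_{h-1}(z_{h-1})\le4d\alpha_R.\tag{9}$$

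### B.4 A policy that is good throughout the confidence set

Set $\eta=44nB/K$ for Theorem 2, $\eta=16B/m$ for Theorem 3(a), and $\eta=0$ for Theorem 3(b).

For $j=(i,\pm)$, let $r_{j,h}=\pm R_{i,h}$. Starting from $Q_{j,H-1}=r_{j,H-1}$, define backwards
$$U_{j,h}=\mathsf M_j^{\pi_h^*}(Q_{j,h}+\Psi_h),\qquad Q_{j,h-1}=\min\{3B,\ r_{j,h-1}+P_{h-1}U_{j,h}+\Upsilon_{h-1}+\eta+\Gamma_{h-1}\}.\tag{10}$$
The bonuses are nonnegative, so induction gives $-(H-h)\sqrt d\le Q_{j,h}\le3B$. Hence $|U_{j,h}|\le3B+4dB$.

For $h\ge1$ and $y\in Z$, put
$$g^y_{j,h}=Q_{j,h}+b_h(y,\cdot).$$
This function belongs to $\mathcal G$. For $h\le H-2$, take in (1)
$$f=r_{j,h}+P_hU_{j,h+1}+\Upsilon_h+\eta,\qquad u_k=u_{h,k},\qquad u_k'=q_{h,k}-P_{h-1}v_{h,k}(y).$$
Here $f$ has degree at most two in $\phi$ and sup norm at most $12dB+44nB\le60ndB$. For $h=H-1$, take $f=r_{j,h}$ and $u_k=0$ instead.

**The policy $\bar\pi$.** At step $0$ it plays $\pi^*_0$. At step $h\ge1$, after the pair $y$, it plays a rule $p$ chosen as follows.

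- For Theorem 2, apply Lemma B.3(b) with $g=(g^y_{j,h})_j$, $\nu=P_{h-1}(\cdot\mid y)$ and $p^*=\pi_h^*$.
- For Theorem 3(a), apply Lemma B.3(a) to the same objects, drawing $p$ with a fresh shared coin.
- For Theorem 3(b), take $p=\pi_h^*$.

In each case $\bar\pi\in\Pi$ and $\mathsf M_j^pg^y_{j,h}\in\mathcal V$. Moreover, by (8),
$$\mathbb E_p\,P_{h-1}\big(\mathsf M_j^pg_{j,h}^y\big)(y)\le P_{h-1}\big(\mathsf M_j^{\pi_h^*}g_{j,h}^y\big)(y)+\eta\le P_{h-1}U_{j,h}(y)+\Upsilon_{h-1}(y)+\eta.\tag{11}$$

**Lemma B.5.** *Every $G'\in\mathcal M$ satisfies $\mathrm{Gap}^+_{G'}(\bar\pi)\le2nH(6d\alpha_R+d\alpha_P+\eta)$.*

*Proof.* Fix $G'=(P',\theta')$ with rewards $R'$, and fix an agent $i$. Let $\Delta=\theta_i'-\theta_i\in\mathcal D$.

For $j=(i,-)$, let $\mathbb E'$ denote expectation under $\bar\pi$ in $G'$. For $j=(i,+)$, let it denote expectation in $G'$ under an arbitrary history-dependent deviation of agent $i$. We even allow this deviation to see the shared coins drawn so far. Let $\mathcal F_h$ be the history through $z_h$, including those coins. Define
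$$Y_{j,h}=\pm\Big(R_{i,h}(z_h)+\sum_{t>h}\big(R_{i,t}(z_t)+e_t^\Delta\big)\Big).$$
By (6), the bracket equals $R_{i,h}(z_h)+\sum_{t>h}R'_{i,t}(z_t)-P_hv_{h+1}^\Delta(z_h)$. Hence $Y_{j,h}\le3B$.

*Step 1: $\mathbb E'[Y_{j,h}\mid\mathcal F_h]\le Q_{j,h}(z_h)$.* This is an equality at $h=H-1$. Assume it holds at $h\ge1$, and write $y=z_{h-1}$. Since $Y_{j,h-1}=r_{j,h-1}(y)\pm e_h^\Delta+Y_{j,h}$,
$$\begin{aligned}\mathbb E'[Y_{j,h-1}\mid\mathcal F_{h-1}]&\le r_{j,h-1}(y)+\mathbb E'[g_{j,h}^y(z_h)\mid\mathcal F_{h-1}]\\&\le r_{j,h-1}(y)+\mathbb E_p\,P'_{h-1}\big(\mathsf M_j^pg^y_{j,h}\big)(y)\\&\le r_{j,h-1}(y)+\mathbb E_p\,P_{h-1}\big(\mathsf M_j^pg^y_{j,h}\big)(y)+\Gamma_{h-1}(y)\\&\le r_{j,h-1}(y)+P_{h-1}U_{j,h}(y)+\Upsilon_{h-1}(y)+\eta+\Gamma_{h-1}(y).\end{aligned}$$
The first line uses (7) and the induction hypothesis. The second uses the definition of $\mathsf M_j^p$ and the independence of $p$ and $s_h$ given $\mathcal F_{h-1}$. The third uses (5), and the fourth uses (11). Together with $Y_{j,h-1}\le3B$, this proves the claim at $h-1$.

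*Step 2: the unidentified constant cancels.* By (6),
$$\pm\sum_tR'_{i,t}(z_t)=\pm v_0^\Delta(s_0)\pm e_0^\Delta+Y_{j,0}.$$
By (7) and Step 1, its expectation is at most $\pm v_0^\Delta(s_0)+U_{j,0}(s_0)$. Adding the bounds for the two signs, agent $i$ gains at most $U_{(i,+),0}(s_0)+U_{(i,-),0}(s_0)$ by deviating in $G'$.

*Step 3: coverage bounds the certificate.* For $j=(i,+)$, let $\pi^j\in\Pi^{\rm dev}$ be the Markov deviation that attains the maxima defining $U_{j,h}$. For $j=(i,-)$, let $\pi^j=\pi^*$. Drop the minimum with $3B$ in (10) and unroll the recursion under the true kernel. By (5) and (9),
$$U_{j,0}(s_0)\le\pm V_i^{\pi^j}+H(6d\alpha_R+d\alpha_P+\eta).$$
Since $\pi^*$ is an NE of the true game, $V_i^{\pi^{(i,+)}}\le V_i^{\pi^*}$. Each agent's gain in $G'$ is therefore at most $2H(6d\alpha_R+d\alpha_P+\eta)$. ∎

**Proof of Theorems 2 and 3.** Since $G\in\mathcal M$ and $\bar\pi\in\Pi$,
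$$\mathrm{Gap}^+_G(\widehat\pi)\le\sup_{G'\in\mathcal M}\mathrm{Gap}^+_{G'}(\widehat\pi)\le\sup_{G'\in\mathcal M}\mathrm{Gap}^+_{G'}(\bar\pi)\le2nH(6d\alpha_R+d\alpha_P+\eta).$$
By Lemma B.1, the pair $(\kappa,\eta)$ in Theorems 2, 3(a) and 3(b) is respectively
$$(cKnd^2L,\ 44nB/K),\qquad(cnd^2L,\ 16B/m),\qquad(c|S|L,\ 0).$$
Substituting these, with $K=\lceil m^{1/3}\rceil$ and $C_P\le1$, gives the stated bounds. ∎

## C Technical Results

The first lemma uses offset symmetrization, as in Liang et al. (2015).

**Lemma C.1.** *Consider a family of triples $(f,f^*,Y)$ of $[-1,1]$-valued functions of a sample, each satisfying $\mathbb E[(f-f^*)(f^*-Y)]=0$. Suppose the family lies within sup-distance $1/m$ of a class of $[-1,1]$-valued triples that has at most $N$ restrictions to any $2m$ samples. Let $g=(f-Y)^2-(f^*-Y)^2$, so that $\mathbb Eg=\mathbb E(f-f^*)^2$. With probability at least $1-\delta$, every triple and every $\epsilon$-corruption $D$ satisfy*
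$$|\mathbb E_Dg-\mathbb Eg|\le\tfrac12\mathbb Eg+c\big(\epsilon+\log(3N/\delta)/m\big).$$

*Proof.* Let $X_1,\dots,X_m$ be the clean samples and $\mathbb E_m$ their average. For any class with at most $N$ restrictions to $2m$ samples, and any real $t$,
$$\mathbb E\exp\sup_g\sum_k\Big[t\big(g(X_k)-\mathbb Eg\big)-t^2\big(g(X_k)^2+\mathbb Eg^2\big)\Big]\le N.\tag{12}$$
To see this, use Jensen's inequality to replace the inner expectations by independent copies $X_k'$. Swapping each pair $(X_k,X_k')$ at random multiplies $g(X_k)-g(X_k')$ by an independent sign and leaves the squared terms unchanged. Given the $2m$ samples, each restriction contributes at most $1$, because $\cosh(t(a-b))\le e^{t^2(a^2+b^2)}$.

Put $\ell=\log(3N/\delta)/m$. Apply (12) and Markov's inequality to the excess losses $g$ of the approximating class with $t=\pm1/128$, and to their squares with $t=1/32$. Using $|g|\le4$, we obtain with probability at least $1-\delta$
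$$|\mathbb E_mg-\mathbb Eg|\le\tfrac1{128}(\mathbb E_mg^2+\mathbb Eg^2)+128\ell,\qquad\mathbb E_mg^2\le3\,\mathbb Eg^2+64\ell .$$
Hence $|\mathbb E_mg-\mathbb Eg|\le\mathbb Eg^2/32+129\ell$.

Passing to the original family changes both sides by $O(1/m)$. In that family $g=(f-f^*)(f+f^*-2Y)$, so $\mathbb Eg^2\le16\,\mathbb Eg$. Finally, $|\mathbb E_Dg-\mathbb E_mg|\le8\epsilon$ holds deterministically. ∎

**Lemma C.2 (Shapley–Folkman; Starr, 1969).** *Let $X_1,\dots,X_M\subseteq\mathbb R^k$ be nonempty. Every point of $\sum_l\operatorname{conv}X_l$ can be written as $\sum_lx_l$, where $x_l\in\operatorname{conv}X_l$ for all $l$ and $x_l\in X_l$ for all but at most $k$ indices.*

**Lemma C.3 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** *Let $C$ be a compact subset of a real vector space of dimension at most $d$, with $0\in C$. There are $u_1,\dots,u_d\in C$, called a spanner, such that every element of $C$ equals $\sum_kc_ku_k$ for some coefficients $|c_k|\le1$.*

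*Proof.* Choose a basis of the span of $C$, from within $C$, with largest absolute determinant. Cramer's rule bounds the coefficients by $1$. Pad the basis with zeros. ∎
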